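\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Sol}{\mathbf{S}}
\newcommand{\Er}{\mathbf{Er}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hoffman's Global Error Bound for Semialgebraic Systems\\ under Random Linear Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
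\maketitle

\begin{abstract}
This paper deals with global Lipschitzian error bounds for systems that may be nonconvex and degenerate. Let $F:\R^n\rightrightarrows\R^m$ have a closed semialgebraic graph, let $0\in F(\bar x)$, and let $A$ be a random matrix whose entries are independent and have densities at most $1/\sigma$. We prove that the inclusion $0\in F(x)+A(x-\bar x)$ satisfies Hoffman's inequality on all of $\R^n$ with modulus at least $\varepsilon$, except with probability at most $C\varepsilon/\sigma$. The constant $C$ is explicit. It depends on the dimensions and on the number and degree of the polynomials describing $F$, but not on their coefficients. No convexity, compactness or constraint qualification is assumed, and the error bound obtained is stable. The linear dependence on $\varepsilon$ and the exponential dependence on the dimension are both necessary. In every o-minimal structure almost all linear perturbations give a stable global error bound, and the estimate is uniform in definable families exactly when the structure is polynomially bounded.
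\end{abstract}

\section{Introduction}

The subject of this paper is the effect of small linear perturbations on global error bounds. Let $F:\R^n\rightrightarrows\R^m$ be a multifunction whose solution set $\Sol_F:=\{x:0\in F(x)\}$ is nonempty. One says that $F$ has a \emph{global error bound} if, for some $c>0$,
\begin{equation}\label{eq:eb}
c\,\dd(x,\Sol_F)\le \dd(0,F(x))\qquad\forall x\in\R^n.
\end{equation}
An inequality $f(x)\le0$ corresponds to $F(x)=[f(x),+\infty)$, and the right-hand side of \eqref{eq:eb} is then $[f(x)]_+:=\max\{f(x),0\}$.

Hoffman \cite{Hof} proved \eqref{eq:eb} for every consistent finite system of linear inequalities. The inequality underlies exact penalization, sensitivity analysis and many proofs of linear convergence; see \cite{Pang}. For nonlinear systems it can fail both near a degenerate solution and at infinity. The known extensions therefore weaken the conclusion or restrict the system. Luo and Luo \cite{LL} and Li, Mordukhovich, Nghia and Pham \cite{LMNP} gave H\"older estimates for polynomial systems, which are local or carry a factor growing with $\|x\|$. For linear matrix inequalities see Sturm \cite{Sturm} and the recent work \cite{NLL}. Global estimates are available for convex polynomials \cite{Ngai}. Without convexity, H\`a \cite{Ha} and Dinh, H\`a and Pham \cite{DHP} treated polynomial systems that are convenient and nondegenerate at infinity, the latter condition being generic for given Newton polyhedra. They obtained $c\,\dd(x,\Sol_F)\le[f(x)]_+^\alpha+[f(x)]_+$ with a small exponent $\alpha$ and an unspecified constant $c$.

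A second line of research concerns stability. It began with Luo and Tseng \cite{LT} for linear systems and Deng \cite{Deng} for convex ones. Kruger, Ngai and Th\'era \cite{KNT} and Kruger, L\'opez and Th\'era \cite{KLT} gave subdifferential criteria, and local radius theorems for nonconvex multifunctions appear in \cite{DGKO,GK}. Our starting point is the work of Wei, Th\'era and Yao \cite{WTY}. They study stability for a convex function $f$ through its directional derivatives, and they test it with the tilts
\begin{equation}\label{eq:tilt}
f(\cdot)+\ip{u}{\cdot-\bar x}
\end{equation}
about a feasible point $\bar x$. They use the same tilts to perturb Hoffman's constants of semi-infinite linear systems.

In \cite{WTY} the vector $u$ is chosen so as to spoil the error bound. We ask what a typical $u$ does. It turns out that a typical tilt creates a stable global error bound, however degenerate the original system is, and that convexity plays no role. Our main results are the following.
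\begin{itemize}
\item[-] Let the graph of $F$ be closed and described by $s$ polynomials of degree at most $d$, and let $0\in F(\bar x)$. After a random linear perturbation of size $\sigma$ about $\bar x$, inequality \eqref{eq:eb} holds with $c=\varepsilon$, except with probability at most $(2sd)^{O(n+m)}\varepsilon/\sigma$ (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). The estimate involves neither the coefficients nor $\bar x$. Theorem~\ref{th:affine} is a version that requires no feasible point.
\item[-] For a multifunction definable in any o-minimal structure, the exceptional perturbations lie in a closed set of positive codimension (Theorem~\ref{th:generic}). The probability estimate is uniform in definable families if and only if the structure is polynomially bounded (Theorem~\ref{th:dichotomy}).
\end{itemize}

To our knowledge, even the qualitative statement is new for polynomial systems. The tame Sard theorem of Ioffe \cite{Ioffe} and the results of Bolte, Hochart and Pauwels \cite{BHP} give regularity near each solution for generic right-hand sides. Such perturbations do not yield \eqref{eq:eb}; see Example~\ref{ex:rhs}. The quantitative Sard theorems in \cite{YC} work on a ball of given radius, whereas \eqref{eq:eb} requires control at all distances from $\bar x$ at once. Our estimate is a smoothed analysis in the sense of Spielman and Teng \cite{ST}. The smoothed analyses of polynomial systems in \cite{BCL,EPR} perturb the terms of highest degree as well, and they measure the noise relative to the norm of the data. Here the nonlinear terms are unchanged and may be arbitrarily large.

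Section 2 collects the tools from real geometry and proves two estimates for logarithmic derivatives. Section 3 contains the main theorems. In Section 4 they are applied to Hoffman's constants of polynomial, semidefinite and semi-infinite systems, and their sharpness is examined.

\section{Preliminaries}

All spaces carry the Euclidean norm, and matrices carry the operator norm. We write $\dd(x,G)$ for the distance from $x$ to a set $G$, with $\dd(x,\emptyset)=+\infty$, and $\Lip(g)$ for the Lipschitz constant of a mapping $g$. The \emph{contingent cone} $\mathcal T(G,z)$ consists of all limits of $(z_i-z)/t_i$ with $z_i\in G$ and $t_i\downarrow0$. The length (Lebesgue measure) of $J\subseteq\R$ is $|J|$, and $e_1,e_2,\dots$ are the coordinate vectors.

A random vector $a\in\R^M$ is called \emph{$\sigma$-spread} if its coordinates are independent and have densities bounded by $1/\sigma$. Examples are the uniform distribution on a cube of side $\sigma$ and any Gaussian distribution with covariance $\sigma^2I$. Suppose that a Borel set $B$ meets every line parallel to $e_j$ in a set of length at most $\ell$. Then Fubini's theorem gives
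\begin{equation}\label{eq:fubini}
\PP\{a\in B\}\le \ell/\sigma .
\end{equation}

Let $s,d\ge1$. A set $G\subseteq\R^N$ is \emph{semialgebraic of format $(s,d)$} if there are real polynomials $P_1,\dots,P_s$ of degree at most $d$ such that membership of $z$ in $G$ depends only on the signs of $P_1(z),\dots,P_s(z)$. We use three classical facts.
\begin{itemize}
\item[(F1)] As $z$ ranges over $\R^N$, the set $\{i:P_i(z)=0\}$ takes at most $\binom{sd+N}{N}\le(sd+1)^N$ values \cite{RBG}.
\item[(F2)] If a complex algebraic set is defined by $l$ equations of degree at most $e$, the degrees of its irreducible components sum to at most $e^l$. Taking the closure of a linear projection does not increase the degree \cite{Heintz}.
\item[(F3)] If $\psi$ is holomorphic on the disc of centre $t_0$ and radius $\rho$, its image contains a disc of any radius smaller than $\rho|\psi'(t_0)|/2$. This is Landau's theorem with the constant of Ahlfors \cite{Ahl}.
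\end{itemize}

For o-minimal structures on the real field we refer to \cite{vdD}. The semialgebraic sets form one such structure. The following properties are standard.
\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable data are definable. A definable multifunction has a definable selection on its domain.
\item[(O2)] A definable subset of $\R^M$ is null if and only if its dimension is less than $M$. For a definable mapping on $U\subseteq\R^M$, let $\Omega$ be the set of interior points of $U$ near which it is $C^1$. Then $U\setminus\Omega$ is null, and $\Omega$ depends definably on any parameters.
\item[(O3)] In a definable family of subsets of $\R$, the number of connected components is bounded. In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.
\end{itemize}
A structure is \emph{polynomially bounded} if every definable function $\R\to\R$ has at most polynomial growth at $+\infty$. If a structure is not polynomially bounded, then $\exp$ is definable in it, by Miller's theorem \cite{Mil}. For polynomially bounded structures we use the preparation theorem of van den Dries and Speissegger \cite{DS}.
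\begin{itemize}
\item[(O4)] If $\varphi:\R^q\times\R\to\R$ is definable in a polynomially bounded structure, then $\R^q\times\R$ is covered by finitely many definable sets on each of which
\[
t\ne\theta(p),\qquad \varphi(p,t)=c(p)\,|t-\theta(p)|^{\alpha}\,u(p,t),\qquad |u(p,t)-1|<\tfrac12,
\]
for some $\alpha\in\R$ and definable functions $\theta,c,u$ depending on the set.
\end{itemize}

The next two lemmas say that a tame function can have a large logarithmic derivative only on a short set. Neither involves the size of the function.

\begin{lemma}\label{lem:alg}
Let $J\subseteq\R$ be open and let $\varphi:J\to\R$ be $C^1$. Suppose that $P(t,\varphi(t))=0$ on $J$ for a nonzero $P\in\C[t,\tau]$ of degree at most $D$. Then
\[
\big|\{t\in J:|\varphi'(t)|>K|\varphi(t)|\}\big|\le 4\pi D^3/K\qquad\forall K>0.
\]
\end{lemma}

\begin{proof}
We may assume that $J\neq\emptyset$ and that $P$ is squarefree. Write $P=P_0(t)P_1(t,\tau)$, where every irreducible factor of $P_1$ involves $\tau$, and put $D_1:=\deg P_1\ge1$. Regard $P_1$ as a polynomial in $\tau$. Let $\Sigma\subset\C$ consist of the zeros of $P_0$, of the resultant of $P_1$ and $\partial_\tau P_1$, and of the lowest nonzero coefficient of $P_1$. Then $\Sigma$ has at most $(D-D_1)+D_1(D_1-1)+D_1\le D^2$ points.

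Let $t_0\in J$, and let $\Delta$ be an open disc of centre $t_0$ and radius $\rho$ that misses $\Sigma$. On $\Delta$ the roots of $P_1(t,\cdot)$ are holomorphic functions with pairwise distinct values. By continuity, $\varphi$ agrees near $t_0$ with one of them, say $\Phi$. We show that
\begin{equation}\label{eq:koebe}
|\varphi'(t_0)|\le 2\pi D\,|\varphi(t_0)|/\rho .
\end{equation}
This is clear if $\Phi$ is constant, so suppose it is not. Then $\Phi$ has no zero in $\Delta$. Indeed, if $\tau$ divides $P_1$, the zero function is another root, and otherwise $P_1(t,0)\ne0$ on $\Delta$. Moreover, $\Phi$ takes each value $c$ at most $D$ times, since it is a root of an irreducible factor of $P_1$ that is not a multiple of $\tau-c$. A disc of radius greater than $\pi D$ contains $D+1$ points that are congruent modulo $2\pi i$. Hence the image of a holomorphic branch of $\log\Phi$ contains no such disc, and (F3) gives \eqref{eq:koebe}.

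By \eqref{eq:koebe}, the set in the statement is covered by at most $D^2$ discs of radius $2\pi D/K$ centred on $\Sigma$. The estimate follows.
\end{proof}

\begin{lemma}\label{lem:pb}
Let $\varphi_p:J_p\to\R$ be a family of $C^1$ functions on open sets $J_p\subseteq\R$, definable in a polynomially bounded structure. Then there is $C_0$ such that
\[
\big|\{t\in J_p:|\varphi_p'(t)|>K|\varphi_p(t)|\}\big|\le C_0/K\qquad\text{for all $p$ and all $K>0$.}
\]
\end{lemma}

\begin{proof}
Extend the family by zero and apply (O4). Fix a set $W$ of the resulting cover. The points where $\varphi_p=0\ne\varphi_p'$ are isolated and can be ignored. By (O3), the set
\[
\{t\in J_p:(p,t)\in W,\ |\varphi_p'(t)|>K|\varphi_p(t)|>0\}
\]
consists of points and intervals whose number is bounded independently of $p$ and $K$. Suppose it contains an interval of length $\ell$. That interval misses $\theta(p)$, so on its middle third $|t-\theta(p)|$ varies by a factor of at most $2$. Thus $|\varphi_p|$ varies there by a factor of at most $3\cdot2^{|\alpha|}$. On the other hand, the derivative of $\log|\varphi_p|$ has constant sign and absolute value greater than $K$. Therefore $K\ell/3\le\log(3\cdot2^{|\alpha|})$. Summing over the intervals and over $W$ completes the proof.
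\end{proof}

\begin{remark}
Inequality \eqref{eq:koebe} is a form of the classical distortion estimate for multivalent functions without zeros \cite{Hay}. Inequalities of the type $\|\nabla\varphi\|\le K|\varphi|$ are also central to the regular projection theorem of Mostowski and Parusi\'nski. Oudrane \cite{Oud} proved that this theorem holds precisely in polynomially bounded structures, and Lemma~\ref{lem:pb} is a quantitative relative of his Lemma~2.14.
\end{remark}

\section{Global Error Bounds for Multifunctions under Linear Perturbations}

In this section we introduce a primal quantity that guarantees a stable global error bound, and we show that it is rarely small after a linear perturbation. Throughout, $F:\R^n\rightrightarrows\R^m$ has a closed graph, $\bar x\in\R^n$, and $N:=n+m$. If $\Sol_F\ne\emptyset$, the \emph{global error bound modulus} is
\[
\Er(F):=\inf_{x\notin\Sol_F}\frac{\dd(0,F(x))}{\dd(x,\Sol_F)} .
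\]
For a lower semicontinuous function $f$, the symbol $\Er(f)$ denotes the modulus of $x\mapsto[f(x),+\infty)$, as in \cite{WTY}.

\begin{definition}
Let $\varepsilon>0$. A point $(x,w)\in\gph F$ is \emph{$\varepsilon$-critical} for $F$ (relative to $\bar x$) if $x\ne\bar x$, $\|w\|\le\varepsilon\|x-\bar x\|$, and there is a unit vector $y\in\R^m$ such that
\begin{equation}\label{eq:crit}
\ip{y}{k}\ge-\varepsilon\|h\|\qquad\forall(h,k)\in\mathcal T(\gph F,(x,w)).
\end{equation}
We put $\varrho(F,\bar x):=\inf\{\varepsilon>0: F\text{ has an $\varepsilon$-critical point}\}\in[0,+\infty]$.
\end{definition}

If $F=[f,+\infty)$ with $f$ convex and $w=f(x)$, then \eqref{eq:crit} reads $\inf_{\|h\|=1}d^+f(x,h)\ge-\varepsilon$, where $d^+f$ is the directional derivative. This infimum is the quantity used in \cite{WTY}. In general, $\varrho$ is a global and primal counterpart of the local constant in \cite[Theorem 3.2]{DGKO}. The following proposition is proved by the usual variational argument.

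\begin{proposition}\label{pr:eb}
Let $c>0$, and let $g:\R^n\to\R^m$ satisfy $g(\bar x)=0$ and $c+\Lip(g)\le\varrho(F,\bar x)$. Then
\begin{equation}\label{eq:anch}
c\,\dd\big(x,\Sol_{F+g}\cup\{\bar x\}\big)\le\dd\big(0,F(x)+g(x)\big)\qquad\forall x\in\R^n,
\end{equation}
provided that $g$ is Lipschitz. In particular, if $0\in F(\bar x)$, then $\Er(F+g)\ge\varrho(F,\bar x)-\Lip(g)$ for every Lipschitz $g$ with $g(\bar x)=0$.
\end{proposition}

\begin{proof}
Put $L:=\Lip(g)$ and $S:=\Sol_{F+g}\cup\{\bar x\}$. Suppose that $\|w_0+g(x_0)\|<c\,\dd(x_0,S)$ for some $(x_0,w_0)\in\gph F$. After decreasing $c$ slightly, we may assume that $c+L<\varrho(F,\bar x)$. The continuous coercive function $\|w+g(x)\|+c\|x-x_0\|$ attains its minimum over $\gph F$ at a point $(x_1,w_1)$. With $z:=w_1+g(x_1)$ we have
\[
\|z\|+c\|x_1-x_0\|<c\,\dd(x_0,S)\le c\|x_0-\bar x\| .
\]
Hence $x_1\notin S$, so that $x_1\ne\bar x$ and $z\ne0$. Also $\|z\|\le c\|x_1-\bar x\|$, which gives $\|w_1\|\le(c+L)\|x_1-\bar x\|$. By minimality and the triangle inequality,
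\[
\|z+w-w_1\|+(c+L)\|x-x_1\|\ge\|w+g(x)\|+c\|x-x_1\|\ge\|z\|\qquad\forall(x,w)\in\gph F.
\]
The norm is differentiable at $z$ with gradient $y:=z/\|z\|$. Therefore $\ip yk+(c+L)\|h\|\ge0$ on $\mathcal T(\gph F,(x_1,w_1))$. Thus $(x_1,w_1)$ is $(c+L)$-critical, a contradiction.
\end{proof}

We now describe the perturbations. Fix $m\times n$ matrices $E_1,\dots,E_M$ such that
\begin{equation}\label{eq:frame}
\sum_{j=1}^M\ip{y}{E_jx}^2\ge\|x\|^2\|y\|^2\qquad\forall(x,y)\in\R^n\times\R^m,
\end{equation}
and set
\[
A(a):=\sum_{j=1}^Ma_jE_j,\qquad F_a(x):=F(x)+A(a)(x-\bar x)\qquad(a\in\R^M).
\]
The main example is given by the $M=mn$ matrix units, for which $a$ is the list of entries of $A(a)$. For $m=1$ this is the tilt \eqref{eq:tilt}. When $m=n$ one may instead take the symmetric matrices $\sqrt2\,e_ie_i^\top$ and $e_ie_l^\top+e_le_i^\top$ $(i<l)$. For these, the sum in \eqref{eq:frame} equals $\|x\|^2\|y\|^2+\ip xy^2$.

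Adding $B(\cdot-\bar x)$ to a multifunction turns each $\varepsilon$-critical point into an $(\varepsilon+\|B\|)$-critical point. Hence $a\mapsto\varrho(F_a,\bar x)$ is either Lipschitz continuous or identically $+\infty$.

The next theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Let $\gph F$ be closed and semialgebraic of format $(s,d)$, let $\bar x\in\R^n$, and let $a\in\R^M$ be $\sigma$-spread. Then
\begin{equation}\label{eq:main}
\PP\{\varrho(F_a,\bar x)<\varepsilon\}\le C(N,M,s,d)\,\frac{\varepsilon}{\sigma}\qquad\forall\varepsilon>0,
\end{equation}
where
\[
C(N,M,s,d):=16\pi M^{3/2}(N+1)(sd+1)^N(8d)^{3N+3}.
\]
\end{theorem}

\begin{proof}
A translation preserves the format, so we assume that $\bar x=0$. Fix $\varepsilon>0$. We first replace criticality by a single polynomial inequality. We then choose a solution of this inequality as an algebraic function of $a$, and show that it must have a large logarithmic derivative.

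\smallskip
\emph{Step 1: a polynomial inequality.} Let $P_1,\dots,P_s$ describe $\gph F$. Put $I(z):=\{i:P_i(z)=0\}$ and $\mathcal I:=\{I(z):z\in\R^N\}$. For $I\in\mathcal I$ and $\xi=(x,w)\in\R^N$, define
\begin{align*}
R_I(a,\xi)&:=\sum_{i\in I}P_i\big(x,w-A(a)x\big)^2,\\
H_I(a,\xi)&:=R_I^2+\|x\|^2\|\nabla_xR_I\|^2+\|w\|^2\|\nabla_wR_I\|^2-4\varepsilon^2\|x\|^2\|\nabla_wR_I\|^2 ,
\end{align*}
and let $U_I:=\{a:H_I(a,\xi)<0\text{ for some }\xi\}$. We claim that
\begin{equation}\label{eq:cover}
\{a:\varrho(F_a,0)<\varepsilon\}\subseteq\bigcup_{I\in\mathcal I}U_I .
\end{equation}

Let $\xi_0=(x_0,w_0)$ be $\varepsilon'$-critical for $F_a$, where $\varepsilon'<\varepsilon$, and let $y$ be the corresponding unit vector. Take $I:=I(x_0,w_0-A(a)x_0)$, and write $R:=R_I(a,\cdot)$ and $Z:=R^{-1}(0)$. Then $\xi_0\in Z$. At points of $Z$ near $\xi_0$, all the numbers $P_i(x,w-A(a)x)$ have the same signs as at $\xi_0$. Hence these points belong to $\gph F_a$.

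Choose $\eta\in(0,1)$ with $(\varepsilon'+\eta)/(1-\eta)<\varepsilon$, and put
\[
\psi(\xi):=\ip{y}{w-w_0}+\varepsilon'\|x-x_0\|+\eta\|\xi-\xi_0\| .
\]
There is a closed ball $B$ centred at $\xi_0$ such that $\psi>0$ on $(Z\cap B)\setminus\{\xi_0\}$. Otherwise some unit vector $(h,k)\in\mathcal T(\gph F_a,\xi_0)$ would satisfy $\ip yk+\varepsilon'\|h\|\le-\eta$, contrary to criticality.

For $\lambda>0$, let $\xi_\lambda$ minimize $\psi+\lambda R$ over $B$. Then $\psi(\xi_\lambda)+\lambda R(\xi_\lambda)\le0$. Since $R\geq0$, every cluster point of $\xi_\lambda$ as $\lambda\to\infty$ lies in $Z\cap B$ and satisfies $\psi\le0$. It follows that
\[
\xi_\lambda\to\xi_0\qquad\text{and}\qquad 0\le\lambda R(\xi_\lambda)\le-\psi(\xi_\lambda)\to0 .
\]
For large $\lambda$ the point $\xi_\lambda$ is interior to $B$. The nonsmooth part of $\psi$ is $(\varepsilon'+\eta)$-Lipschitz in $x$ and $\eta$-Lipschitz in $w$, so minimality gives
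\[
\lambda\|\nabla_xR(\xi_\lambda)\|\le\varepsilon'+\eta,\qquad\|y+\lambda\nabla_wR(\xi_\lambda)\|\le\eta .
\]
In particular $\lambda\|\nabla_wR(\xi_\lambda)\|\ge1-\eta$. Thus, at $\xi_\lambda=(x,w)$ with $\lambda$ large, we have $\|x\|\|\nabla_wR\|>0$ and
\[
R\le\varepsilon\|x\|\|\nabla_wR\|,\qquad\|\nabla_xR\|\le\varepsilon\|\nabla_wR\|,\qquad\|w\|\le\varepsilon\|x\| .
\]
Hence $H_I(a,\xi_\lambda)\le-\varepsilon^2\|x\|^2\|\nabla_wR\|^2<0$, which proves \eqref{eq:cover}.

\smallskip
\emph{Step 2: an algebraic selection.} Fix $I\in\mathcal I$ and drop it from the notation. The polynomial $H$ has degree at most $4d$ in $\xi$ and at most $4d$ in $a$. As in the critical point method of real algebraic geometry \cite{BPR}, we deform it. For $\delta>0$ put
\[
H^\delta(a,\xi):=H(a,\xi)+\delta\sum_{i=1}^N\xi_i^{4d+2},\qquad U^\delta:=\{a:\min_\xi H^\delta(a,\xi)<0\},
\]
where $\xi_1,\dots,\xi_N$ now denote the coordinates of $\xi$. The minimum is attained by coercivity. The sets $U^\delta$ are open and semialgebraic, and they increase to $U$ as $\delta\downarrow0$.

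Fix $\delta$. By (O1) there is a semialgebraic mapping $a\mapsto\xi(a)=(x(a),w(a))$ on $U^\delta$ such that $\xi(a)$ minimizes $H^\delta(a,\cdot)$. By (O2) it is $C^1$ on an open set $\Omega\subseteq U^\delta$ with $U^\delta\setminus\Omega$ null. It satisfies $H(a,\xi(a))<0$ and the equations
\begin{equation}\label{eq:critsys}
(4d+2)\delta\,\xi_i^{4d+1}+\frac{\partial H}{\partial\xi_i}(a,\xi)=0,\qquad i=1,\dots,N.
\end{equation}

Let $\Psi$ be one of the $N+1$ polynomials $\xi_1,\dots,\xi_N,R$, and put $\varphi(a):=\Psi(a,\xi(a))$. Fix a line $a=a^0+te_j$. Let $V$ be the set of all $(t,\xi,\tau)\in\C^{N+2}$ satisfying \eqref{eq:critsys} and $\tau=\Psi(a,\xi)$, with $a=a^0+te_j$. These $N+1$ equations have total degree at most $8d$.

For fixed $t\in\C$, the complex solutions of \eqref{eq:critsys} form a bounded set. To see this, use the equation whose index maximizes $|\xi_i|$, and note that $\partial H/\partial\xi_i$ has degree at most $4d-1$ in $\xi$. A bounded complex algebraic set is finite, so $\dim V\le1$. By (F2), the projection of $V$ to the $(t,\tau)$-plane lies in the zero set of a nonzero polynomial of degree at most
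\[
D:=(8d)^{N+1}.
\]
Lemma~\ref{lem:alg} therefore applies to $t\mapsto\varphi(a^0+te_j)$ on $\{t:a^0+te_j\in\Omega\}$. Write $\partial_j:=\partial/\partial a_j$. By \eqref{eq:fubini},
\begin{equation}\label{eq:rare}
\PP\{a\in\Omega,\ |\partial_j\varphi(a)|>K|\varphi(a)|\}\le\frac{4\pi D^3}{K\sigma}\qquad\forall K>0 .
\end{equation}

\smallskip
\emph{Step 3: some logarithmic derivative is large.} Take $K:=1/(4\sqrt M\varepsilon)$. We claim that the $M(N+1)$ events in \eqref{eq:rare} cover $\Omega$. Suppose that $a\in\Omega$ belongs to none of them, and put $r(a):=R(a,\xi(a))\geq0$. Then, for every $j$,
\begin{equation}\label{eq:slow}
\|\partial_jx\|\le K\|x\|,\qquad\|\partial_jw\|\le K\|w\|,\qquad|\partial_jr|\le Kr .
\end{equation}
The polynomial $R$ depends on $a$ and $w$ only through $w-A(a)x$. Its partial derivative in $a_j$ is therefore $-\ip{\nabla_wR}{E_jx}$, and the chain rule gives
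\[
\partial_jr=-\ip{\nabla_wR}{E_jx}+\ip{\nabla_xR}{\partial_jx}+\ip{\nabla_wR}{\partial_jw}.
\]
Using \eqref{eq:slow}, the Cauchy--Schwarz inequality and $H(a,\xi(a))<0$, we obtain for every $j$
\begin{align*}
|\ip{\nabla_wR}{E_jx}|&\le K\big(R+\|x\|\|\nabla_xR\|+\|w\|\|\nabla_wR\|\big)\\
&<2\sqrt3\,K\varepsilon\,\|x\|\|\nabla_wR\|\le\frac{\|x\|\|\nabla_wR\|}{\sqrt M}.
\end{align*}
Squaring and summing over $j$ contradicts \eqref{eq:frame}. This proves the claim.

Consequently $\PP\{a\in U^\delta\}\le16\pi M^{3/2}(N+1)D^3\varepsilon/\sigma$. Letting $\delta\downarrow0$ gives the same bound for $U_I$. By (F1), the set $\mathcal I$ has at most $(sd+1)^N$ elements, and \eqref{eq:main} follows from \eqref{eq:cover}.
\end{proof}

Combining Theorem~\ref{th:main} with Proposition~\ref{pr:eb}, we obtain the announced extension of Hoffman's theorem.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{th:main}, suppose that $0\in F(\bar x)$, and let $\varepsilon>0$. Outside an event of probability at most $C(N,M,s,d)\varepsilon/\sigma$, one has
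\[
\varepsilon\,\dd(x,\Sol_{F_a})\le\dd(0,F_a(x))\qquad\forall x\in\R^n,
\]
and moreover $\Er(F_a+g)\ge\varepsilon-\Lip(g)$ for every Lipschitz mapping $g$ with $g(\bar x)=0$.
\end{corollary}

Up to scaling, condition \eqref{eq:frame} is exactly what a space of perturbations must satisfy.

\begin{corollary}\label{cor:space}
For a linear space $\mathcal L$ of $m\times n$ matrices, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\{Ax:A\in\mathcal L\}=\R^m$ for every $x\ne0$;
\item[\rm(ii)] for every $F$ with closed semialgebraic graph and every $\bar x\in\Sol_F$, the multifunction $F+A(\cdot-\bar x)$ has a global error bound for almost all $A\in\mathcal L$;
\item[\rm(iii)] for every such $F$ and $\bar x$, it has a global error bound for at least one $A\in\mathcal L$.
\end{itemize}
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii): Let $E_1,\dots,E_M$ be a basis of $\mathcal L$. By (i), the sum in \eqref{eq:frame} is positive on the product of the unit spheres. By compactness, a multiple of the basis satisfies \eqref{eq:frame}. Apply Corollary~\ref{cor:main} to a Gaussian vector and let $\varepsilon\downarrow0$.

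The implication (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i): If (i) fails, there are unit vectors $x_0,y_0$ with $\ip{y_0}{Ax_0}=0$ for all $A\in\mathcal L$. Let $F(tx_0):=\{w:\ip{y_0}{w}=t^2\}$ for $t\in\R$, let $F(x):=\emptyset$ elsewhere, and let $\bar x:=0$. Then $F+A=F$ for all $A\in\mathcal L$. Since $\Sol_F=\{0\}$ and $\dd(0,F(tx_0))=t^2$, we have $\Er(F)=0$.
\end{proof}

We turn to definable data, which may involve exponentials, logarithms and real powers. The following lemma takes the place of Step 3 above. Differentiating a definable selection is a familiar device in proofs of tame Sard theorems; see \cite{Ioffe,BHP}.

\begin{lemma}\label{lem:sel}
Let $\bar x=0$, let $\Omega\subseteq\R^M$ be open, and let $(x,w):\Omega\to\R^N$ be $C^1$. Suppose that $(x(a),w(a))$ is $\varepsilon$-critical for $F_a$ for every $a\in\Omega$. Then for every $a\in\Omega$ there is $j$ such that
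\begin{equation}\label{eq:fast}
\varepsilon\|\partial_jx(a)\|+\|\partial_jw(a)\|\ge\|x(a)\|/\sqrt M .
\end{equation}
\end{lemma}

\begin{proof}
Fix $a$, and let $y$ be as in \eqref{eq:crit}. For small $|t|$, the point
\[
\big(x(a+te_j),\ w(a+te_j)-tE_jx(a+te_j)\big)
\]
lies in $\gph F_a$. Hence both vectors $\pm(\partial_jx,\partial_jw-E_jx)$ belong to the contingent cone at $(x(a),w(a))$. By \eqref{eq:crit}, $|\ip{y}{\partial_jw-E_jx}|\le\varepsilon\|\partial_jx\|$. By \eqref{eq:frame} there is $j$ with $|\ip{y}{E_jx}|\ge\|x\|/\sqrt M$, and \eqref{eq:fast} follows.
\end{proof}

\begin{theorem}\label{th:generic}
Let $\gph F$ be closed and definable in an o-minimal structure, and let $\bar x\in\R^n$. Then
\[
\mathcal B:=\{a\in\R^M:\varrho(F_a,\bar x)=0\}
\]
is a closed definable set of dimension less than $M$. If $0\in F(\bar x)$ and $a\notin\mathcal B$, there is $c>0$ such that $\Er(F_a+g)\ge c$ whenever $g(\bar x)=0$ and $\Lip(g)\le c$.
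\end{theorem}

\begin{proof}
The set $\mathcal B$ is definable by (O1) and closed by the continuity of $\varrho(F_a,\bar x)$ in $a$. The last assertion follows from Proposition~\ref{pr:eb}. By (O2), it remains to show that $\mathcal B$ is null. We take $\bar x=0$ and let $\PP$ be the standard Gaussian measure, for which \eqref{eq:fubini} holds with $\sigma=1$.

For $\varepsilon,r>0$, let $U(\varepsilon,r)$ be the set of all $a$ such that $F_a$ has an $\varepsilon$-critical point $(x,w)$ with $r\le\|x\|\le2r$. We first prove that
\begin{equation}\label{eq:onescale}
\PP(U(\varepsilon,r))\le C_1\varepsilon,
\end{equation}
with $C_1$ independent of $\varepsilon$ and $r$. Choose such a point definably in $(\varepsilon,r,a)$. For fixed $(\varepsilon,r)$, let $\Omega\subseteq U(\varepsilon,r)$ be the open set given by (O2). By (O3), the restriction of any coordinate of $(x,w)$ to the intersection of $\Omega$ with a line has at most $\nu$ intervals of monotonicity, where $\nu$ is independent of $\varepsilon$, $r$ and the line. We have $|x_i|\le2r$ and $|w_i|\le2\varepsilon r$. So along a line parallel to $e_j$, the integrals of $|\partial_jx_i|$ and $|\partial_jw_i|$ are at most $4\nu r$ and $4\nu\varepsilon r$, respectively. By Markov's inequality and \eqref{eq:fubini}, outside a subset of $\Omega$ of probability at most $4\nu MN/K$ we have
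\[
|\partial_jx_i|\le Kr\quad\text{and}\quad|\partial_jw_i|\le K\varepsilon r\qquad\text{for all }i,j .
\]
These inequalities give $\varepsilon\|\partial_jx\|+\|\partial_jw\|\le2\sqrt NK\varepsilon\|x\|$. For $K:=1/(3\sqrt{MN}\varepsilon)$ this is incompatible with \eqref{eq:fast}. The exceptional subset is therefore all of $\Omega$, and \eqref{eq:onescale} follows.

By \eqref{eq:onescale} and Fatou's lemma, the sets
\[
\mathcal B_{\pm}:=\bigcap_{l\ge1}\liminf_{i\to\pm\infty}U(1/l,2^i),\qquad\mathcal B_i:=\bigcap_{l\ge1}U(1/l,2^i)\quad(i\in\mathbb Z)
\]
are null. We show that they cover $\mathcal B$. Let $a\in\mathcal B$, and let $X_\varepsilon$ be the set of norms $\|x\|$ of the $\varepsilon$-critical points $(x,w)$ of $F_a$. These sets are nonempty definable subsets of $(0,+\infty)$, and they shrink as $\varepsilon\downarrow0$. There are three cases.
\begin{itemize}
\item If every $X_\varepsilon$ is unbounded, each contains a half-line, and $a\in\mathcal B_+$.
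\item If every $X_\varepsilon$ has infimum $0$, each contains an interval $(0,\delta)$, and $a\in\mathcal B_-$.
\item Otherwise some $X_\varepsilon$ is covered by finitely many intervals $[2^i,2^{i+1}]$. One of these meets every $X_\varepsilon$, and $a\in\mathcal B_i$ for that $i$.
\end{itemize}
Hence $\mathcal B$ is null.
\end{proof}

The next theorem identifies the structures in which an estimate like \eqref{eq:main}, independent of the parameters of the system, is possible.

\begin{theorem}\label{th:dichotomy}
For an o-minimal structure on the real field, the following are equivalent:
\begin{itemize}
\item[\rm(i)] the structure is polynomially bounded;
\item[\rm(ii)] for every definable family $F^p:\R^n\rightrightarrows\R^m$ of multifunctions with closed graphs and all matrices satisfying \eqref{eq:frame}, there is $C>0$ such that
\[
\PP\{\varrho(F^p_a,\bar x)<\varepsilon\}\le C\varepsilon/\sigma
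\]
for all $p$, all $\bar x\in\R^n$, all $\varepsilon,\sigma>0$ and every $\sigma$-spread vector $a$;
\item[\rm(iii)] for every definable family of convex functions $f_p:\R\to\R$ with $f_p(0)=0$,
\[
\inf_p\ \sup_{|u|\le1}\Er\big(x\mapsto f_p(x)+ux\big)>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Including $\bar x$ among the parameters and translating, we may assume that $\bar x=0$. Let $U(p,\varepsilon)$ be the set of all $a$ for which $F^p_a$ has an $\varepsilon$-critical point. Choose such a point $(x,w)$ definably in $(p,\varepsilon,a)$, and let $\Omega\subseteq U(p,\varepsilon)$ be given by (O2). The restrictions of the coordinates of $(x,w)$ to the intersections of $\Omega$ with lines form one definable family. By Lemma~\ref{lem:pb} and \eqref{eq:fubini}, outside a subset of $\Omega$ of probability at most $MNC_0/(K\sigma)$ we have
\[
\varepsilon\|\partial_jx\|+\|\partial_jw\|\le K(\varepsilon\|x\|+\|w\|)\le2K\varepsilon\|x\|\qquad\text{for all }j .
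\]
For $K:=1/(3\sqrt M\varepsilon)$ this is incompatible with \eqref{eq:fast}. Hence (ii) holds with $C:=3M^{3/2}NC_0$.

(ii)$\Rightarrow$(iii): Apply (ii) to $F^p=[f_p,+\infty)$ with $\bar x=0$, $u$ uniform on $[-1,1]$, $\sigma=2$ and $\varepsilon=1/C$. By Proposition~\ref{pr:eb}, the supremum in (iii) is at least $1/C$ for every $p$.

(iii)$\Rightarrow$(i): If (i) fails, then $\exp$ is definable, and so is the family of convex functions $f_p(x):=|x|^{1+p}$, $0<p<1$. For $u>0$, the function $f_p(x)-ux$ has the lower level set $[0,u^{1/p}]$, and its derivative at $u^{1/p}$ is $pu$. Its error bound modulus is therefore at most $pu$. The opposite tilt is symmetric, and $\Er(f_p)=0$. Thus the supremum in (iii) is at most $p$, and (iii) fails.
\end{proof}

\begin{remark}
Some tameness assumption is needed in Theorem~\ref{th:generic}. Let $(q_i)_{i\geq1}$ enumerate the rationals. Put $F(0):=\{0\}$, $F(2^i):=\{2^iq_i\}$, and $F(x):=\emptyset$ for all other $x\in\R$. The graph is closed. With $F_a(x)=F(x)+ax$, we have $\Er(F_a)\le2|q_i+a|$ whenever $q_i\ne-a$. Hence $\Er(F_a)=0$ for every $a\in\R$.
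\end{remark}

\section{Application to Hoffman's Constants for Polynomial and Semi-infinite Systems}

We now specialize Theorem~\ref{th:main} to inequality systems. Consider a semi-infinite linear system
\begin{equation}\label{eq:sip}
\ip{c(t)}{x}\le\beta(t)\qquad\forall t\in T
\end{equation}
with a solution $\bar x$. Its Hoffman constant, in the normalization of \cite{WTY}, is $\Er(f)$ for $f(x):=\sup_{t\in T}(\ip{c(t)}{x}-\beta(t))$. The perturbation studied in \cite[Section 4]{WTY} replaces $c(t)$ by $c(t)+u$ and $\beta(t)$ by $\beta(t)+\ip{u}{\bar x}$. It thus replaces $f$ by
\[
f_u:=f+\ip{u}{\cdot-\bar x}.
\]
The same perturbation makes sense for nonlinear systems. It uses only $n$ random numbers, however many constraints there are.

\begin{theorem}\label{th:hoffman}
Let $f$ and $C$ be as in one of the following cases.
\begin{itemize}
\item[\rm(i)] $f=\max\{f_1,\dots,f_s\}$ for polynomials $f_i$ on $\R^n$ of degree at most $d$, and $C=C(n+1,n,s,d)$.
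\item[\rm(ii)] $f(x)=\lambda_{\max}(B(x))$ for a symmetric $k\times k$ matrix $B(x)$ whose entries are polynomials of degree at most $d$, and $C=C(n+1,n,k,kd)$.
\item[\rm(iii)] $f$ is associated with \eqref{eq:sip}, where $\emptyset\ne T\subseteq\R^q$ and $(c,\beta):T\to\R^{n+1}$ is semialgebraic, and $C$ is a suitable constant depending only on $n$, $q$ and the format of the graph of $(c,\beta)$.
\end{itemize}
Let $f(\bar x)\le0$, let $u\in\R^n$ be $\sigma$-spread, and let $\varepsilon>0$. Then, outside an event of probability at most $C\varepsilon/\sigma$,
\[
\Er(f_u+g)\ge\varepsilon-\Lip(g)\qquad\text{for every Lipschitz $g:\R^n\to\R$ with }g(\bar x)=0 .
\]
\end{theorem}

\begin{proof}
In each case the epigraph $\{(x,w):w\ge f(x)\}$ is closed. By Corollary~\ref{cor:main} with $m=1$ and $M=n$, it suffices to bound its format. In case (i) it is described by the $s$ polynomials $w-f_i(x)$. In case (ii), $w\ge f(x)$ means that $wI-B(x)$ is positive semidefinite. This holds if and only if the $k$ elementary symmetric functions of its eigenvalues are nonnegative, and these are polynomials in $(x,w)$ of degree at most $kd$. In case (iii) we eliminate the quantifiers from the description of the epigraph, treating the coefficients of the data as free variables. The resulting format does not depend on those coefficients.
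\end{proof}

When no feasible point is known, one can perturb the constant term as well.

\begin{theorem}\label{th:affine}
Let $F:\R^n\rightrightarrows\R^m$ have a closed semialgebraic graph of format $(s,d)$, let \eqref{eq:frame} hold, and let $(a,b)\in\R^M\times\R^m$ be $\sigma$-spread. Put $G(x):=F(x)+A(a)x+b$, and let $\varepsilon>0$. Outside an event of probability at most $C(N+1,M+m,s+1,d)\,\varepsilon/\sigma$, one of the following holds:
\begin{itemize}
\item[\rm(i)] $\Sol_G=\emptyset$ and $\dd(0,G(x))\ge\varepsilon\sqrt{1+\|x\|^2}$ for all $x\in\R^n$;
\item[\rm(ii)] $\Sol_G\ne\emptyset$ and $\Er(G)\ge\varepsilon/\sqrt{1+\dd(0,\Sol_G)^2}$.
\end{itemize}
If $\gph F$ is only closed and definable, then for all $(a,b)$ outside a closed definable set of positive codimension, {\rm(i)} or {\rm(ii)} holds with some $\varepsilon>0$.
\end{theorem}

\begin{proof}
Define $\widetilde F:\R^{n+1}\rightrightarrows\R^m$ by $\widetilde F(x,1):=F(x)$ and $\widetilde F(x,t):=\emptyset$ for $t\ne1$. Its graph is closed and has format $(s+1,d)$. The $M+m$ linear mappings $(x,t)\mapsto E_jx$ and $(x,t)\mapsto te_i$ satisfy \eqref{eq:frame}. Taking the origin of $\R^{n+1}$ as the reference point, we have $\widetilde F_{(a,b)}(x,1)=G(x)$. By Theorem~\ref{th:main}, $\varrho(\widetilde F_{(a,b)},0)\ge\varepsilon$ outside an event of the stated probability. In that case \eqref{eq:anch} with $g=0$ gives
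\[
\varepsilon\min\Big\{\dd(x,\Sol_G),\sqrt{1+\|x\|^2}\Big\}\le\dd(0,G(x))\qquad\forall x\in\R^n .
\]
If $\Sol_G=\emptyset$, this is (i). Otherwise (ii) follows from
\[
\dd(x,\Sol_G)\le\|x\|+\dd(0,\Sol_G)\le\sqrt{1+\|x\|^2}\,\sqrt{1+\dd(0,\Sol_G)^2}.
\]
In the definable case, use Theorem~\ref{th:generic} in place of Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
Let $f:\R^n\to\R$ be continuous and definable, and let $F=\partial f$ be its limiting subdifferential, whose graph is closed and definable. With the symmetric matrices listed after \eqref{eq:frame}, $G$ is the subdifferential of $\widetilde f(x):=f(x)+\frac12\ip{A(a)x}{x}+\ip bx$. So for a generic quadratic perturbation, either $\widetilde f$ has no stationary point, or the distance from any $x\in\R^n$ to its set of stationary points is at most a constant times $\dd(0,\partial\widetilde f(x))$.
\end{remark}

We end with two examples. The first shows that perturbing the constant term alone is not enough.

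\begin{example}\label{ex:rhs}
Let $f(x_1,x_2):=x_1^2x_2^2+(x_1-1)^2$. The inequality $f\le b$ is inconsistent for $b<0$. For $0\le b<1$ its solution set is nonempty and compact, while $f(0,x_2)-b=1-b$ for all $x_2$. Thus no small change of the right-hand side produces a global error bound, even of H\"older type. In contrast, Theorem~\ref{th:hoffman} with $\bar x=(1,0)$ shows that $f(x)+u_1(x_1-1)+u_2x_2\le0$ has a stable global Lipschitzian error bound for almost every $u\in\R^2$.
\end{example}

The second example concerns the sharpness of the probability estimate.

\begin{example}\label{ex:sharp}
For $f(x):=x^2$ on $\R$ and $\bar x=0$, one has $\Er(f_u)=|u|$. Hence the linear dependence on $\varepsilon/\sigma$ cannot be improved.

Next, let $k\ge1$ and $\Lambda>0$, and consider the single polynomial
\[
f^\Lambda(x):=\Lambda\sum_{i=1}^n\prod_{l=-k}^k(x_i-l)^2
\]
of degree $d=4k+2$. Its zero set is the grid $\{-k,\dots,k\}^n$. Let $\bar x=0$ and let $u$ be uniform on $[0,1]^n$, so that $\sigma=1$. Almost surely, the $(k+1)^n$ numbers $\ip uz$ with $z\in\{0,\dots,k\}^n$ are distinct points of $[0,nk]$. Subtracting two closest ones, we find a zero $z$ of $f^\Lambda$, independent of $\Lambda$, with
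\[
0<\ip uz\le\frac{nk}{(k+1)^n-1}\le nk^{1-n}.
\]
The closed ball of radius $1/2$ about $z$ contains no other zero of $f^\Lambda$, and $\ip{u}{\cdot}$ is positive near $z$. So $f^\Lambda_u$ is positive on this ball for all large $\Lambda$, and then $\Er(f^\Lambda_u)\le2\ip uz$. Therefore
\[
\lim_{\Lambda\to\infty}\PP\{\Er(f^\Lambda_u)\le2nk^{1-n}\}=1 .
\]
It follows that any constant $C$ valid in Theorem~\ref{th:hoffman}(i) for $s=1$ and $d=4k+2$ satisfies
\[
C\ge\frac1{2n}\Big(\frac{d-2}{4}\Big)^{n-1},
\]
while our constant is at most $2^{O(n)}d^{4n+7}$. For large $n$ and $d$, the logarithm of the best constant thus has the exact order $n\log d$. We have not determined the best exponent of $d$, which lies between $n-1$ and $4n+7$.
\end{example}

\end{document}
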